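# Local Controller Optimization on Learned Dynamics - A Sharp Threshold in the Number of Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A common loop in model-based reinforcement learning fits a dynamics model, executes a controller that is locally optimal for it, and repeats. Wüthrich and Schölkopf proved convergence for deterministic dynamics from a set of $L$ hypotheses, but the number of rounds can be linear in $L$. We determine how many fitted networks must be combined to avoid this. With $N$ states and $M$ controls, the answer is $2(N+M)+1$. The median of this many randomly drawn fits needs $O(\log L)$ model updates for any fixed standard architecture. With one model fewer, there are problems on which every rule for selecting and combining the models executes the worst possible controller for $\Omega(L)$ rounds. Above the threshold we find the dependence on network width and depth up to a logarithmic factor. For bounded dynamics, Gaussian process noise lowers the threshold to exactly $2M+1$. The upper bounds also allow the true dynamics to lie outside the hypothesis class.

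## 1. Introduction

Wüthrich & Schölkopf (2018) asked how model fitting should be designed so that alternating it with local controller optimization leads to a local optimum of the real system. Their algorithm adopts one hypothesis, executes its locally optimal controller together with a random perturbation, and moves on once the hypothesis is falsified. It may have to try the hypotheses one by one, and their number $L$ is exponential in the description length of a model.

The difficulty is that an optimizer seeks out the places where its model is wrong. If only that model is wrong there, the experiment teaches almost nothing. Practitioners respond by combining a few networks. We ask how many are needed, and find that the answer is set by the dimension $n=N+M$ of the state-control space.

| System | Number $m$ of models | Worst-case rounds to a fixed accuracy |
|---|---|---|
| deterministic | $m\le 2n$ | $\Omega(L)$ |
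| deterministic | $m\ge 2n+1$ | $O(\log L)$ |
| bounded, Gaussian noise | $m\le 2M$ | $\Omega(L)$ |
| bounded, Gaussian noise | $m\ge 2M+1$ | $\mathrm{polylog}\,L$ |

Here the architecture is fixed and the class contains the truth. The thresholds do not grow with the size of the networks, the horizon or the number of policy parameters. For a noisy system with one control input, three models suffice and two do not.

Network size enters through the constant. For deterministic ReLU dynamics with $D$ hidden layers of width $W$ and $m\ge 2n+1$, the optimal worst-case number of rounds in which the perturbation beats the controller is

$$\min\{L,\;W^{\,nD/(\lceil m/2\rceil-n)}\},$$

up to a factor $O(\log L)$ for fixed dimensions, horizon, $D$ and $m$.

To see where $2n+1$ comes from, imagine that each model is wrong only near a hypersurface. In $\mathbb R^n$, any $n$ generic hyperplanes meet, and the optimizer will find the meeting point. But $n+1$ of them do not meet, and it takes $n+1$ wrong models to corrupt a median of $2n+1$.

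## 2. Related Work

Ross & Bagnell (2012) and Luo et al. (2019) analyze iterative model fitting using an exploration distribution and a discrepancy penalty, respectively. Pfrommer et al. (2023) treat locally linear models. Muehlebach et al. (2025) obtain regret logarithmic in $L$ with one sampled model, assuming persistence of excitation. We make no such assumption.

The closest result on local convergence is that of Dong et al. (2021). For deterministic, realizable dynamics, they reach approximate local optima by optimizing the return averaged over a whole distribution of models. Their notion of local optimality differs from ours, and they do not bound the number of models. Small ensembles are used empirically by Kurutach et al. (2018) and Chua et al. (2018).

In online classification, voting over all consistent hypotheses makes at most $\log_2L$ mistakes, whereas predicting with one hypothesis can make $L-1$ (Littlestone, 1988; Angluin, 1988). Bshouty et al. (1996) vote over a random sample of consistent hypotheses, and we use this idea. Hanneke et al. (2021) obtain optimal mistake bounds, up to a constant, with a vote whose size is proportional to the dual VC dimension. For networks, that dimension grows without bound with the width. We remove this dependence from the vote size, identify the exact threshold, and prove a matching trade-off above it.

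Our Lemma 4.2 is a quantitative form of the fractional Helly theorem of Matoušek (2004), proved by the same kind of double counting. Lemma 4.4 is in the spirit of the simulation lemma of Kakade et al. (2020). We also borrow the use of bounded densities from smoothed online learning (Haghtalab et al., 2021), and the layer-by-layer folding of inputs from Montúfar et al. (2014).

## 3. Problem Statement

The system starts at a fixed $x_1$ and evolves up to time $T$ as

$$x_{t+1}=f(x_t,u_t,t)+\sigma w_t,\qquad u_t=\pi_\theta(x_t,t),$$

where

- $x_t\in\mathbb R^N$, $u_t\in\mathbb R^M$ and $n=N+M$,
- the $w_t$ are independent standard Gaussian vectors and $\sigma\ge0$ is known,
- $\theta$ is a real parameter vector.

All maps are Borel. We write $J_g(\theta)$ for the expected cost of $(x_{1:T},u_{1:T})$ under dynamics $g$. A *query* is a tuple $q=(x,u,t,i)$, and $g(q)$ is the $i$-th coordinate of $g(x,u,t)$. A rollout yields $N(T-1)$ observations $(q,y)$, where $y$ is $f(q)$ plus noise.

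The agent knows a set $H$ of at most $L$ hypotheses and a number $\eta\ge0$ such that some $h^*\in H$ satisfies $|h^*(q)-f(q)|\le\eta$ for all $q$. An infinite class is handled by letting $H$ be a net of it.

Let $\delta$ be uniform on the ball of radius $\epsilon$. Following Wüthrich & Schölkopf (2018), $\theta$ is an *$\epsilon$-local optimum* of $g$ if $J_g(\theta)\le J_g(\theta+\delta)$ almost surely, and $\mathrm{loc\_opt}_\epsilon(g)$ returns an arbitrary such point. We measure progress by

$$\mathrm{gap}(\theta)=\mathbb P\big(J_f(\theta+\delta)<J_f(\theta)\big),\qquad \mathrm{gain}(\theta)=\Big(\mathbb E\big(J_f(\theta)-J_f(\theta+\delta)\big)_+^2\Big)^{1/2}.$$

Both vanish exactly at the $\epsilon$-local optima of $f$.

An *$m$-model loop* does the following in each round $k$, using past data and randomness in any way:

1. It chooses $h_1,\dots,h_m\in H$ and a map $\Phi:(\mathbb R^N)^m\to\mathbb R^N$ with $\Phi(y,\dots,y)=y$.
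2. It executes an $\epsilon$-local optimum $\theta^k$ of the pointwise combination $\hat f=\Phi(h_1,\dots,h_m)$.
3. It executes one further controller of its choice.

The algorithm of Wüthrich and Schölkopf is a 1-model loop. Mean and median ensembles are also covered. Throughout, $\kappa=\lceil m/2\rceil$.

## 4. Algorithm

Algorithm 1 uses $2\kappa-1\le m$ models. The meaning of "refuted" is given in Section 4.2 for $\sigma=0$ and in Section 4.3 for $\sigma>0$.

> **Algorithm 1**
>
> Initialize $V\leftarrow H$. Then repeat the following *epoch*:
>
> 1. Draw $h_1,\dots,h_{2\kappa-1}$ independently and uniformly from $V$.
> 2. Let $\hat f$ be their coordinatewise median, and $\theta\leftarrow\mathrm{loc\_opt}_\epsilon(\hat f)$.
> 3. Repeat the following *round* until the data of this epoch refute $\hat f$:
>    - Sample $\delta$, and execute $\theta$ and $\theta+\delta$.
>    - Delete from $V$ the hypotheses refuted by all data so far, unless this would empty $V$.

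An epoch is *completed* if its model is refuted. At most one epoch is not completed.

### 4.1. When a small median is wrong

For $p\in\{n,M\}$, a *$p$-slice* is the set of all queries if $p=n$, and the set of queries with a given state $x$ if $p=M$. Let $G_p\ge1$ be such that, for all $s\ge p$, $h_0,\dots,h_s\in H$ and $r\ge0$, the *pattern*

$$\{j\in\{1,\dots,s\}:|h_j(q)-h_0(q)|>r\}$$

takes at most $G_p(s/p)^p$ values on each $p$-slice.

**Lemma 4.1.** *The constant $G_p$ can be chosen independently of $L$ in the following cases.*

*(a) If each $h(\cdot,\cdot,t)$ is a ReLU network with at most $D$ hidden layers of at most $W$ units, we may take $G_p=NT(3e)^p(2eW)^{pD}$.*

*(b) If $H$ lies in a parametric family definable in an o-minimal structure, $G_p$ depends only on that family.*

Case (b) includes every fixed architecture built from arithmetic, comparisons and exponentials, such as tanh and softmax networks (Wilkie, 1996).

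*Proof.* For (b) we use Theorem 1.1 of Aschenbrenner et al. (2016): in an o-minimal structure, a formula $\varphi(a;z)$ cuts out $O(s^p)$ subsets of any $s$ tuples $a$ as $z$ ranges over $\mathbb R^p$. Let $a$ consist of the parameters of $h_j$ and $h_0$, the number $r$, and the frozen state if there is one. Then sum over $t$ and $i$.

For (a), fix $t$, $i$ and the slice, so that the networks are real functions on $\mathbb R^p$. For each $j$, partition $\mathbb R^p$ according to which units of $h_0$ and $h_j$ have positive input, and whether $h_j-h_0$ is above $r$, below $-r$ or neither. The cells are convex. It suffices to count the nonempty cells in the common refinement of these $s$ partitions.

**Refining $p$ partitions.** Only $p+1$ networks are involved. Given the activations of earlier layers, the next layer has at most $(p+1)W$ units, all with affine inputs. Any $v\ge p$ affine functions on $\mathbb R^p$ have at most $(ev/p)^p$ positivity patterns. Each layer therefore multiplies the count by at most $(2eW)^p$, and there are at most $3^p(2eW)^{pD}$ cells.

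**Refining all partitions.** Choose one point in each cell of the full refinement. Replace each cell $C$ of each individual partition by the convex hull $C'$ of the chosen points in it. A refined cell $\bigcap_jC_j$ contains, and is thus determined by, the point $z$ of least norm in the compact convex set $\bigcap_jC'_j$.

The sets $C'_j$ and the open ball of radius $|z|$ about the origin have empty intersection. By Helly's theorem, $z$ is already the point of least norm in the intersection of some $p$ of the $C'_j$. Hence there are at most $\binom sp3^p(2eW)^{pD}$ cells. Use $\binom sp\le(es/p)^p$ and sum over $t$ and $i$. □

Let $\hat f$ be the median of $2\kappa-1$ independent draws from a distribution $\mu$ on $H$. For $r\ge0$, put $E_q=\{h:|h(q)-h^*(q)|>r\}$. Call $q$ *$(\alpha,r)$-exposed* if

$$|\hat f(q)-h^*(q)|>r\quad\text{but}\quad\mu(E_q)<\alpha.$$

At such a query the median is wrong although few hypotheses are. For $\kappa>p$ define

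$$A_p=4\,(16^\kappa G_p)^{1/(\kappa-p)}.\tag{1}$$

**Lemma 4.2.** *If $\kappa>p$, a given $p$-slice contains an $(\alpha,r)$-exposed query with probability at most $\frac12(A_p\alpha)^{\kappa-p}$.*

*Proof.* We may assume $\alpha\le1/4$, since otherwise the bound exceeds 1. Call $E_q$ *light* if $q$ is in the slice and $\mu(E_q)<\alpha$. Let $P$ be the probability that $\kappa$ independent draws lie in a common light set.

Take $s=\lceil\kappa/(2\alpha)\rceil\ge2\kappa$ independent draws, with $h_0=h^*$. Call a $\kappa$-set of indices *covered* if it lies in a pattern of size at most $2\kappa$. Suppose the draws of a given $\kappa$-set lie in a light set, chosen as a function of these draws. The expected number of other draws in it is at most $(s-\kappa)\alpha\le\kappa/2$. By Markov's inequality, each $\kappa$-set is therefore covered with probability at least $P/2$.

There are at most $G_p(s/p)^p\binom{2\kappa}{\kappa}$ covered sets. Since $\binom{2\kappa}{\kappa}/\binom s\kappa\le(2\kappa/s)^\kappa$ and $(2\kappa/p)^p\le\binom{2\kappa}p\le4^\kappa$,

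$$P\le2G_p(s/p)^p(2\kappa/s)^\kappa\le2\cdot4^\kappa G_p(4\alpha)^{\kappa-p}.$$

If $q$ is exposed, at least $\kappa$ ensemble members lie in the light set $E_q$. A union bound over the $\binom{2\kappa-1}{\kappa}\le4^{\kappa-1}$ choices of members gives the claim. □

### 4.2. Deterministic systems

For $\sigma=0$, a hypothesis is refuted if it misses an observation by more than $\eta$. The median is refuted if it misses one by more than $3\eta$.

**Theorem 4.3.** *Let $\sigma=0$ and $m\ge2n+1$. The expected number of completed epochs of Algorithm 1 is at most $1+2A_n\ln L$. If $\eta=0$, then*

$$\mathbb E\sum_{k=1}^\infty\mathrm{gap}(\theta^k)\le1+2A_n\ln L,$$

*and almost surely $\theta^k$ is eventually constant and an $\epsilon$-local optimum of $f$.*

*Proof.*

**There are few epochs.** Call an epoch *good* if no query is $(1/A_n,2\eta)$-exposed, where $\mu$ is uniform on $V$ at its start. By Lemma 4.2, each epoch is good with conditional probability at least $1/2$.

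If a good epoch is completed by an observation at $q$, then $|\hat f(q)-h^*(q)|>2\eta$. So at least a fraction $1/A_n$ of its initial hypotheses differ from $h^*(q)$ by more than $2\eta$. They differ from $f(q)$ by more than $\eta$ and are deleted. Since $h^*$ is never deleted, at most $A_n\ln L$ good epochs are completed. The expected number of epochs is thus at most $2(1+A_n\ln L)$, and the last one is not completed.

**An improving perturbation ends the epoch.** Let $\eta=0$. If a round does not refute $\hat f$, both rollouts equal those of $\hat f$. Local optimality for $\hat f$ then gives $J_f(\theta^k)\le J_f(\theta^k+\delta)$ almost surely. Round $k$ therefore completes an epoch with conditional probability at least $\mathrm{gap}(\theta^k)$. Summing proves the bound. An epoch with positive gap is almost surely completed, so the last epoch has gap zero. □

For ReLU networks, $m=4n-1$ already gives $A_n=O(T^{1/n}(2eW)^D)$ with an absolute implied constant. For any class, $\kappa\ge n+\max\{n,\log_2G_n\}$ gives $A_n\le2048$.

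### 4.3. Noisy systems

Let $\sigma>0$, let costs lie in $[0,1]$, and run $K$ rounds. Put $\beta=\ln(2KL(K+L))$ and $\tau=2\sigma^2\beta$. The evidence that $h\in H$ provides against a model $g$ on data $\mathcal D$ is

$$S_\zeta(h,g)=\sum_{(q_j,y_j)\in\mathcal D}a_j\Big(s_j\big(y_j-g(q_j)\big)-\zeta-\frac{a_j}2\Big),$$

where $a_j=(|h(q_j)-g(q_j)|-2\eta)_+$ and $s_j=\mathrm{sign}(h(q_j)-g(q_j))$. We call $g$ refuted if $\max_{h\in H}S_\zeta(h,g)>2\tau$. We use $\zeta=\eta$ for hypotheses and $\zeta=3\eta$ for the median.

**Lemma 4.4.** *Let $Q=\sigma^{-2}\sum_j(\hat f(q_j)-f(q_j))^2$, summed along a rollout of $\theta$ on the real system. Then $(J_{\hat f}(\theta)-J_f(\theta))^2\le\frac94\,\mathbb E\min\{1,Q\}$.*

*Proof.* Let $P$ and $\hat P$ be the trajectory laws under $f$ and $\hat f$, and let $v=\mathbb E\min\{1,Q\}$. Let $\tilde P$ follow $\hat f$ as long as the running sum defining $Q$, including the current step, is at most 1, and follow $f$ afterwards. The chain rule gives $\mathrm{KL}(P\|\tilde P)\le v/2$. The densities of $\tilde P$ and $\hat P$ agree on $\{Q\le1\}$. By Pinsker's inequality,

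$$\mathrm{TV}(P,\hat P)\le P(Q>1)+\mathrm{TV}(P,\tilde P)\le v+\tfrac12\sqrt v\le\tfrac32\sqrt v.\qquad\square$$

**Theorem 4.5.** *Let $I=\lceil\log_4(4NTK)\rceil$, and suppose that one of the following holds.*

*(a) $m\ge2n+1$. In this case put $A=A_nI$.*

*(b) $m\ge2M+1$ and $|f(q)|\le R$ for all $q$. In this case put $\Gamma=1+T(1+R/\sigma)^N$ and $A=A_M(K\Gamma I)^{1/(\kappa-M+1)}$.*

*Then, for an absolute constant $C$, Algorithm 1 satisfies*

$$\frac1K\sum_{k=1}^K\mathbb E\,\mathrm{gain}(\theta^k)^2\le C\left(\frac{A\ln(eL)\ln(2KL)}K+\frac{NT\eta^2}{\sigma^2}\right).\tag{2}$$

Up to logarithms, the first term decays as $1/K$ in case (a), and at least as fast as $1/\sqrt K$ in case (b). The misspecification term involves neither $A$ nor $L$.

*Proof.*

**The tests behave as intended.** For a predictable sequence $b_j$ and the scalar noises $w_j$, the process $\exp\big(\sum b_jw_j/(2\sigma)-\sum b_j^2/(8\sigma^2)\big)$ is a martingale. By Ville's inequality, with probability at least $1-2e^{-\beta}$, all partial sums satisfy

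$$\Big|\sigma\sum b_jw_j\Big|\le\frac14\sum b_j^2+\tau.$$

Apply this to $b_j=a_js_j$ for all pairs of hypotheses, and for all pairs consisting of a hypothesis and the median of an epoch. There are at most $L^2+LK$ such sequences. Hence, on an event $\mathcal E$ of probability at least $1-1/K$, every test satisfies

$$\Big|S_\zeta(h,g)-\sum a_j\big(s_j(f-g)(q_j)-\zeta-a_j/2\big)\Big|\le\frac14\sum a_j^2+\tau.$$

Write $d_j(g)=(|g(q_j)-h^*(q_j)|-2\eta)_+$. Four facts follow on $\mathcal E$.

(i) We have $S_\eta(h,h^*)\le\tau$ for all $h$, so $h^*$ is never deleted.

(ii) We have $S_\eta(h^*,g)\ge\frac14\sum d_j(g)^2-\tau$. So every surviving hypothesis $g$ has $\sum d_j(g)^2\le12\tau$ on all past data.

(iii) We have

$$S_{3\eta}(h^*,\hat f)\ge\sum\big(\tfrac14d_j(\hat f)^2-2\eta\, d_j(\hat f)\big)-\tau\ge\sum\big(\tfrac18d_j(\hat f)^2-8\eta^2\big)-\tau.$$

Since $|\hat f-f|(q_j)\le d_j(\hat f)+3\eta$, a median not refuted by $\mathcal D$ satisfies

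$$\sum(\hat f-f)(q_j)^2\le48\tau+146\eta^2|\mathcal D|.$$

(iv) For all $h$, we have $S_{3\eta}(h,\hat f)\le\sum(a_jd_j(\hat f)-a_j^2/4)+\tau\le\sum d_j(\hat f)^2+\tau$. So a completed epoch has $\sum d_j(\hat f)^2>\tau$.

**Few epochs end without meeting an exposed query.** Let $V_e$ be the set $V$ at the start of epoch $e$. Call a query *exposed* in that epoch if it is $(1/A,\,2\eta+2^{-i}\sqrt\tau)$-exposed for some $i\in\{1,\dots,I\}$, with $\mu$ uniform on $V_e$.

On $\mathcal E$, consider a completed epoch that meets no exposed query. Let $d'_j$ be the largest of the numbers $2^{-i}\sqrt\tau$ strictly below $d_j(\hat f)$, or zero if there is none. Either $d'_j\ge\frac12\min\{d_j(\hat f),\sqrt\tau\}$, or $d_j(\hat f)^2\le4^{-I}\tau$. Terms of the second kind sum to at most $2NTK\cdot4^{-I}\tau\le\tau/2$. By (iv), $\sum(d'_j)^2\ge\tau/8$.

Choose $c_j\in[0,(d'_j)^2]$ with sum $\tau/8$. With sums taken over this epoch,

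$$\omega_e(h):=\min\Big\{\frac\tau8,\sum_jd_j(h)^2\Big\}\ge\sum_jc_j\,\mathbf 1\{d_j(h)>d'_j\}.$$

Since no $q_j$ is exposed, the average of $\omega_e$ over $V_e$ is at least $\tau/(8A)$.

By (ii), the sum of $\omega_e(h)$ over the epochs with $h\in V_e$ is at most $12\tau+\tau/8=97\tau/8$. Order the hypotheses by survival time, longest first. Whenever the $j$-th one lies in $V_e$, we have $|V_e|\ge j$. The averages of $\omega_e$ therefore sum to at most $(97\tau/8)\sum_{j\le L}1/j$. Thus at most $97A\ln(eL)$ completed epochs meet no exposed query.

**Exposed queries are rarely met.** In case (a), call an epoch *good* if it has no exposed query. By Lemma 4.2 and a union bound over $i$, this has conditional probability at least $1/2$.

In case (b), the conditional density of each state after the first is bounded by

$$\bar\rho(x)=\sup_{|y|_\infty\le R}\mathcal N(x;y,\sigma^2\mathrm{Id}),$$

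whose integral is at most $(1+R/\sigma)^N$. Let $\nu$ be the point mass at $x_1$ plus $T\bar\rho(x)\,dx$, so that $\nu$ has mass at most $\Gamma$. Let $X_e$ be the set of states that occur in exposed queries. Whatever the controller, a rollout meets an exposed query with probability at most $\nu(X_e)$. Applying Lemma 4.2 to each $M$-slice and integrating gives

$$\mathbb E\,\nu(X_e)\le\tfrac12\Gamma I(A_M/A)^{\kappa-M}\le\frac A{2K},$$

conditionally on the past. Call the epoch *good* if $\nu(X_e)\le A/K$. This again has conditional probability at least $1/2$.

In both cases, the expected number of rollouts in good epochs that meet an exposed query is at most $2A$. The total number $Z\le K$ of epochs therefore satisfies

$$\mathbb EZ\le2\big(1+97A\ln(eL)+2A+K\,\mathbb P(\mathcal E^c)\big)=O(A\ln(eL)).$$

**The models predict the costs.** Apply (iii) to each epoch without its last round. On $\mathcal E$,

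$$\sum_{\text{rollouts}}\min\{1,Q\}\le(2+96\beta)Z+292\,NTK\eta^2/\sigma^2.$$

The complement of $\mathcal E$ adds at most 2 to the expectation. Define

$$\mathrm{err}_k=(J_{\hat f}-J_f)^2(\theta^k)+\mathbb E_\delta(J_{\hat f}-J_f)^2(\theta^k+\delta).$$

By Lemma 4.4 and $\beta\le2\ln(2KL)$, the average of $\mathbb E\,\mathrm{err}_k$ obeys the bound in (2). Finally, local optimality for $\hat f$ gives $\mathrm{gain}(\theta^k)^2\le2\,\mathrm{err}_k$. □

The bound on $\mathrm{err}_k$ did not use how the controllers were chosen, so it also yields a guarantee in every direction. Take $\delta\sim\mathcal N(0,\epsilon^2\mathrm{Id})$ and $\bar J_g(\theta)=\mathbb EJ_g(\theta+\delta)$, and let $\theta^k$ minimize $\bar J_{\hat f}$ on its own $\epsilon$-ball. A Gaussian shift by $|v|\le\epsilon$ has a likelihood ratio with second moment at most $e$. The Cauchy–Schwarz inequality gives

$$\sup_{|v|\le\epsilon}\big(\bar J_f(\theta^k)-\bar J_f(\theta^k+v)\big)\le(1+\sqrt e)\sqrt{\mathrm{err}_k},$$

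with no dependence on the dimension of $\theta$.

### 4.4. Fewer models do not suffice

We first construct networks of which any $\kappa$ can be wrong together, but no $\kappa+1$.

**Lemma 4.6.** *There are functions $g,g_1,\dots,g_L:\mathbb R^p\to[-\kappa,\kappa+1]$ with the following properties.*

*(P1) At each point, at most $\kappa$ of the $g_l$ differ from $g$.*

*(P2) For each $\kappa$-set $S$ of indices and each $b\in\{0,1\}$, there is a nonempty open set $O_{S,b}$ on which $g=b$, $g_l=1-b$ for $l\in S$, and $g_l=b$ for $l\notin S$.*

*If $\kappa\le p$, then for every $L$ they can be ReLU networks with one hidden layer of $8\kappa+2$ units. If $\kappa>p$, they can have $D$ hidden layers of width $W$ whenever $L\le cW^{pD/(\kappa-p)}$, where $c>0$ depends only on $\kappa$ and $D$.*

*Proof.* Put $v_j=(1,j,\dots,j^{p-1})$ for $j=1,\dots,\kappa$. Any $p$ or fewer of these vectors are linearly independent. We will construct $\phi_{l,j}:\mathbb R\to[0,1]$, vanishing outside $[3/4,5/4]$, such that

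- for each $j$ and $y$, at most one $l$ has $\phi_{l,j}(y)\ne0$,
- for any $l_1,\dots,l_\kappa$, the equations $\phi_{l_j,j}(v_j\cdot z)=1$ hold simultaneously on a nonempty open set.

Given these, let $g(z)$ be $v_1\cdot z-3/2$ clipped to $[0,1]$, and

$$g_l(z)=g(z)+\sum_{j=1}^\kappa\big(\phi_{l,j}(v_j\cdot z)-\phi_{l,j}(v_j\cdot z-2)\big).$$

The first property gives (P1). For $S=\{l_1,\dots,l_\kappa\}$, the open set in the second property serves as $O_{S,0}$. Its translate by $(2,0,\dots,0)$ serves as $O_{S,1}$.

**The case $\kappa\le p$.** Divide $[3/4,5/4]$ into $L$ intervals, and let $\phi_{l,j}$ be a trapezoid of height 1 inside the $l$-th. This takes four ReLU units. The second property follows from linear independence.

**The case $\kappa>p$.** By Cramer's rule, there are positive integers $\Delta$ and $c_1$, depending only on $\kappa$, with the following property for every integer $Y\ge1$. Given $p$ indices $j$ and numbers $d_j\in\{0,\dots,Y-1\}$, some $z\in\mathbb Z^p$ has $v_j\cdot z=\Delta d_j$ for these indices and $|v_j\cdot z|\le c_1Y$ for all $j\le\kappa$.

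Put $B=8c_1Y+1$ and $\rho=B^{-\kappa}$. For each digit position $i\le\kappa$, let $P_i=\{i,\dots,i+p-1\}$ modulo $\kappa$. Each $j$ belongs to exactly $p$ of these sets. For a *letter* $\lambda\in\{0,\dots,Y-1\}^p$, let $C_{\lambda,j}$ consist of the numbers

$$1+\sum_{i=1}^\kappa e_iB^{-i},\qquad e_i\in\mathbb Z,\quad|e_i|\le c_1Y,\quad(e_i)_{i:\,j\in P_i}=\Delta\lambda.$$

This set has $(2c_1Y+1)^{\kappa-p}$ elements. Different digit strings give different multiples of $\rho$ in $[7/8,9/8]$.

Let $\chi$ be the continuous piecewise linear function with breakpoints $\pm\frac14,\pm\frac12$ that equals $1+y$ for $|y|\le\frac14$ and vanishes for $|y|\ge\frac12$. Put

$$\psi_{\lambda,j}(y)=\sum_{a\in C_{\lambda,j}}\chi\big((y-a)/\rho\big).$$

Define $\bar\psi_{\lambda,j}$ likewise, with $1$ in place of $1+y$. For a *word* $l=(\lambda_1,\dots,\lambda_D)$, let

$$\phi_{l,j}=\bar\psi_{\lambda_D,j}\circ\psi_{\lambda_{D-1},j}\circ\dots\circ\psi_{\lambda_1,j}.$$

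Every factor maps 0 to 0, and factors with the same $j$ and different letters are never both nonzero at one point. So a point with $\phi_{l,j}(y)\ne0$ determines the letters of $l$ one after another. This is the first property.

Now take words $l_1,\dots,l_\kappa$. For each layer $d$ and position $i$, choose $z_{d,i}$ as above so that, for all $j\in P_i$, the number $v_j\cdot z_{d,i}$ is the digit prescribed at position $i$ by the $d$-th letter of $l_j$. Set

$$z=(1,0,\dots,0)+\sum_{d=1}^D\sum_{i=1}^\kappa\rho^{d-1}B^{-i}z_{d,i}.$$

Then $v_j\cdot z$ consists of $D$ blocks of digits that match the letters of $l_j$. Each rescaled tail has absolute value at most $c_1Y/(B-1)=1/8$. Each factor $\psi$ therefore removes one block, and the last factor returns 1. As $1/8<1/4$, the output is also 1 near $z$. This is the second property.

There are $Y^{pD}$ words, and each $g_l$ has width at most $8\kappa(2c_1Y+1)^{\kappa-p}+2$. Take the largest $Y$ for which this is at most $W$, and keep $L$ words. □

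**Theorem 4.7.** *Let $p=n$ and $T\ge N+2$ if $\sigma=0$. Let $p=M$ and $T\ge2$ if $\sigma>0$. Suppose that either*

- *$m\le2p$ and $W\ge8\kappa+2$, with $L$ and $D\ge1$ arbitrary, or*
- *$m\ge2p+1$ and $L\le cW^{pD/(\kappa-p)}$.*

*Then there is a problem with costs in $[0,1]$ and $L$ ReLU hypotheses of width at most $W$ and depth at most $D$ such that the following holds. For every $m$-model loop there is an $f\in H$ for which, with probability at least $1/2$,*

$$\mathrm{gain}(\theta^k)\ge1/10\quad\text{for all }k\le L/(4\kappa).$$

*If $\sigma=0$, these controllers also maximize the true cost and have gap 1. If $\sigma>0$, the hypotheses are bounded by $24\sigma(\kappa+1)$.*

*Proof.* We may assume $L\ge4\kappa$.

**The control problem.** If $\sigma=0$, all hypotheses act as the shift register $x_{t+1}=(u_t^1,x_t^1,\dots,x_t^{N-1})$ for $t\le T-2$. The controls can then give $z=(x_{T-1},u_{T-1})$ any value in $\mathbb R^n$. If $\sigma>0$, the hypotheses are zero at those steps, and $z=u_{T-1}$.

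At the last transition, hypothesis $l$ predicts $(a\,g_l(z),0,\dots,0)$, where $a=1$ if $\sigma=0$ and $a=24\sigma$ otherwise. Let $s$ be $u_T^1$ clipped to $[0,1]$. The cost is $(1+s\gamma)/2$, where $\gamma$ is the function of $|x_T^1/a-g(z)|$ that equals $1$ on $[0,\frac18]$, equals $-1$ on $[\frac38,\infty)$, and is linear in between.

The policy is open loop, with parameters $\theta=(\theta_0,\theta')\in\mathbb R^{1+p}$. It produces $s=\sin^2(\omega\theta_0)$ and, coordinatewise, $z=R_0\sin(\omega\theta')$. Choose $R_0$ so that $(-R_0,R_0)^p$ meets every $O_{S,b}$. Choose $\omega$ so large that every $\epsilon$-ball contains a full period cell, and that $\mathbb P(s(\theta+\delta)\le\frac12)\ge\frac14$ for all $\theta$. The latter probability tends uniformly to $1/2$ as $\omega\to\infty$, because $\delta_0$ has a density.

**Every ensemble can be misled.** Choose disjoint $\kappa$-sets $S$ and $S'$ that together contain the indices of all ensemble members. On both $O_{S,0}$ and $O_{S',1}$, the members in $S$ predict $(a,0,\dots,0)$ and those in $S'$ predict zero. So $\Phi$ returns the same prediction on both sets, whereas $g$ is 0 on one and 1 on the other.

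On one of the two sets, the first coordinate of this prediction differs from $ag$ by at least $a/2$. There the expectation of $\gamma$ under $\hat f$ is at most $-1+2\mathbb P(|w|>3)\le-0.99$. It equals $-1$ if $\sigma=0$. The earlier transitions are modeled exactly, since all members agree on them.

Every $\epsilon$-ball contains sets of positive measure on which $z$ lies in this open set and $s$ is arbitrarily close to 1. Since $2J_{\hat f}-1\ge-s$ everywhere, each $\epsilon$-local optimum of $\hat f$ has $s\ge0.99$. If $\sigma=0$, it has $s=1$.

**Such a controller is bad unless it finds the truth.** Let $f$ be hypothesis $l$, and suppose $g_l(z)=g(z)$ at the executed point. Then

$$2J_f(\theta^k)-1\ge0.99^2>0.98,\qquad 2J_f(\theta^k+\delta)-1\le s(\theta^k+\delta).$$

The perturbation thus improves the cost by at least $0.24$ with probability at least $1/4$, so the gain exceeds $1/10$. If $\sigma=0$, then $J_f(\theta^k)=1$, and almost every perturbation improves on it.

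**The truth is rarely found.** Run the loop for $\lfloor L/(4\kappa)\rfloor$ rounds on the system that has $g$ in place of $g_l$. By (P1), at most $L/2$ of the $g_l$ differ from $g$ at any of the visited points. For every other $l$, the run on hypothesis $l$ with the same randomness and noise is identical. Averaging over $l$ yields one for which this happens with probability at least $1/2$. □

**Corollary 4.8.** *Fix $N$, $M$, $T\ge N+2$, $D$ and $m$. For a deterministic problem, consider the smallest value of $\max_{f\in H}\mathbb E\sum_k\mathrm{gap}(\theta^k)$ over $m$-model loops. Let $\mathcal R$ be its supremum over problems with at most $L$ ReLU hypotheses of width at most $W$ and depth at most $D$. For all sufficiently large $L$ and $W$,*

- *if $m\le2n$, then $\mathcal R=\Theta(L)$,*
- *if $m\ge2n+1$, then, for constants $c',C'>0$ independent of $L$ and $W$,*

$$c'\min\{L,\,W^{nD/(\kappa-n)}\}\le\mathcal R\le\min\{L,\,C'W^{nD/(\kappa-n)}\ln L\}.$$

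*Proof.* The lower bounds follow from Theorem 4.7, using fewer than $L$ hypotheses if necessary. With a single consistent model, each improving perturbation deletes a hypothesis, so $\mathcal R\le L$. The remaining bound follows from Theorem 4.3, Lemma 4.1(a) and (1). □

## 5. Discussion

Fast convergence of the loop depends on whether a majority of the ensemble can be wrong at a point where almost all remaining hypotheses are right. The threshold is twice the number of model inputs that the controller can set precisely, plus one. Process noise takes away precise control of the state, so only the $M$ controls count. The price is the factor $\Gamma$, which disappears once $m\ge2n+1$. Theorem 4.5 thereby also gives an answer to the question of Wüthrich and Schölkopf on stochastic systems and misspecified classes, for Gaussian noise and uniform approximation error.

The use of the median matters. Take the deterministic construction with $\kappa=1$ and divide both breakpoints of $\gamma$ by $m$. The mean of any $m$ members differs from $g$ by at least $1/m$ on an open set, so the proof of Theorem 4.7 applies. Averaging the predictions therefore needs $\Omega(L)$ rounds in the worst case, for every ensemble size.

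Our results count rollouts. They do not address the computational cost of testing and sampling hypotheses. The lower bounds are worst-case statements about loops that combine predictions pointwise, and they do not cover trust regions or pessimistic combinations of predicted costs. We also do not know whether the rate in Theorem 4.5(b) is optimal, or whether networks trained from independent random initializations are diverse enough to replace uniform draws.
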